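# OPTIMAL EUCLIDEAN COMPARISON OF TASKS REPRESENTED BY REWARD MACHINES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In reinforcement learning, rewards are often compared by mapping each one to a vector and measuring Euclidean distance. Such a comparison is informative to the extent that it tracks worst-case regret. For non-Markovian tasks given by reward machines, the known guarantees depend on the environment and deteriorate with machine size. We determine the best guarantee that holds across environments. Every finite environment with $m$ labels admits one Euclidean distance on all reward machines that upper-bounds regret and, on machines with $K$ states, exceeds it by a factor $O(mK\log K)$. This factor is independent of the environment's size, dynamics and discount, and it is optimal in both $m$ and $K$. The distance must be nonlinear: every $L_p$ comparison with $p<\infty$ that is based on linear canonicalization loses a factor exponential in $K$, even in a two-state environment. Our main tool is a common generalization of the embedding theorems of John and Bourgain. For deterministic environments, we also give a polynomial-time Euclidean distance with polynomial regret bounds.

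## 1 INTRODUCTION

When a reward function is learned, we want to know how much performance can be lost by optimizing it in place of the intended one. EPIC (Gleave et al., 2021) and STARC (Skalse et al., 2024) estimate this loss for Markovian rewards. They apply a linear canonicalization, normalize, and measure the distance between the resulting vectors.

Anonymous (2027) extend this approach to reward machines (RMs), which describe history-dependent tasks by finite automata (Toro Icarte et al., 2018). Their STARM distance places every RM in one Hilbert space, at a point that depends only on its task. Such a representation offers more than pairwise comparison. It defines a kernel on tasks, and Euclidean task vectors are what automata-conditioned policies take as input (Yalcinkaya et al., 2025).

The weakness of STARM is its connection to regret. The two quantities bound each other, but the constants come from a finiteness argument and depend on the environment, the reference policy and the machine size. Its authors exhibit growing machines whose distance tends to zero while their regret stays one. This leaves open whether the failure is due to their weights, to the STARC recipe, or to Euclidean geometry itself.

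We answer this question. For machines with $K$ states over $m$ labels, the unavoidable worst-case price of Euclidean geometry is $\Theta(mK\log K)$, and a single distance attains it for all $K$ at once (Theorem 1). No choice of weights, linear canonicalization or normalization comes close, since all of them lose a factor $2^{\Omega(K)}$ (Theorem 3). In deterministic environments, a polynomial factor is attainable in polynomial time (Theorem 4).

The upper bound rests on a geometric result. A union of $N$ subspaces of dimension $q$, in any normed space, embeds into Hilbert space with distortion $O(\sqrt{q\log N}+\log N)$ (Theorem 2). The best earlier bound we know is $O(\sqrt q\,\log N)$, which follows from Chakarov et al. (2026).

Appendix A discusses related work and the origins of our tools.

## 2 PRELIMINARIES

**Setting.** An environment $\mathcal M$ is a finite Markov decision process with states $S$, actions $A$, an initial distribution $\mu_0$, a discount $\gamma\in(0,1)$, and a label on each state. Let $\Sigma$ be the set of labels that occur, and let $m=|\Sigma|$. We write $\Pi$ for the randomized history-dependent policies. Logarithms are natural, $|\cdot|$ denotes Hilbert norms, and $c,C$ are positive absolute constants.

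**Reward machines.** An RM $\mathcal R=(U,u_0,\delta,R)$ has a finite state set $U$, transitions $\delta:U\times\Sigma\to U$ and rewards $R:U\times\Sigma\to\mathbb R$. If $\ell_t$ is the label entered at time $t$, then $u_t=\delta(u_{t-1},\ell_t)$ and
$$J_{\mathcal R}(\pi)=\mathbb E_\pi\sum_{t\ge1}\gamma^{t-1}R(u_{t-1},\ell_t).$$
Two machines are *task equivalent* if their returns order $\Pi$ in the same way.

**Regret.** For a bounded function $J$ on $\Pi$, put $\|J\|=\sup J-\inf J$. Following Anonymous (2027), the worst-case regret between machines with returns $J_1,J_2$ is
$$\mathrm{Reg}(\mathcal R_1,\mathcal R_2)=\max_{\{i,j\}=\{1,2\}}\ \sup_{J_j(\pi')\ge J_j(\pi)}\frac{J_i(\pi)-J_i(\pi')}{\|J_i\|},$$
where a term with $\|J_i\|=0$ counts as zero.

**Task space.** The range $\|\cdot\|$ is a norm on bounded functions modulo constants. The *normalized task* of $\mathcal R$ is the element $x_{\mathcal R}=J_{\mathcal R}/\|J_{\mathcal R}\|$ of this space, with $x_{\mathcal R}=0$ if $J_{\mathcal R}$ is constant.

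**Euclidean distances.** A pseudometric $d$ on RMs is *Euclidean* if $d(\mathcal R_1,\mathcal R_2)=|\Phi(\mathcal R_1)-\Phi(\mathcal R_2)|$ for a map $\Phi$ into a Hilbert space. It has *distortion at most $D$* on a class of machines if, after multiplying $d$ by a positive constant,
$$\mathrm{Reg}\le d\le D\cdot\mathrm{Reg}$$
on that class. Thus distortion is the ratio of STARC's soundness and completeness constants.

## 3 THE EUCLIDEAN GEOMETRY OF REWARD MACHINES

We first express regret as a distance in the task space. The following lemma makes explicit the STARC bounds for the range norm (Skalse et al., 2024). Proofs for this section are in Appendix B.

**Lemma 1.** *For all reward machines,*
$$\tfrac12\|x_{\mathcal R_1}-x_{\mathcal R_2}\|\le\mathrm{Reg}(\mathcal R_1,\mathcal R_2)\le\|x_{\mathcal R_1}-x_{\mathcal R_2}\|.$$

### 3.1 Optimal regret guarantees

**Theorem 1.** *(a) For every environment with $m$ labels, there is a Euclidean pseudometric $d_\star$ on all reward machines with the following property. For every $K$ and all machines with at most $K$ states,*
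$$\mathrm{Reg}(\mathcal R_1,\mathcal R_2)\ \le\ d_\star(\mathcal R_1,\mathcal R_2)\ \le\ C\,mK\log(2K)\ \mathrm{Reg}(\mathcal R_1,\mathcal R_2).$$

*(b) For every $m\ge2$ and $K\ge5$, there is an environment with $m$ labels in which every Euclidean pseudometric has distortion at least $c\,mK\log K$ on machines with at most $K$ states.*

In particular, $d_\star$ vanishes exactly on task-equivalent pairs. If $\hat\pi$ is optimal for a learned machine $\widehat{\mathcal R}$, then for every target $\mathcal R$,
$$\max_\pi J_{\mathcal R}(\pi)-J_{\mathcal R}(\hat\pi)\le\|J_{\mathcal R}\|\;d_\star(\mathcal R,\widehat{\mathcal R}),$$
whatever the sizes of the two machines. Proposition 2 of Anonymous (2027) shows that STARM admits no size-independent bound of this kind.

### 3.2 Unions of subspaces

For a fixed transition function, the return is linear in the reward table. The returns of $K$-state machines therefore form a union of $K^{mK}$ subspaces, each of dimension at most $mK$. Their span can have exponential dimension, so John's theorem gives only an exponential bound. The union is infinite, so Bourgain's theorem does not apply. We prove a statement that contains both.

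**Theorem 2.** *Let $E_1,\dots,E_N$ be subspaces of dimension at most $q\ge1$ of a real normed space $V$, and let $Y=\bigcup_iE_i$. There is a map $\Phi$ from $V$ to a Hilbert space with Lipschitz constant at most*
$$C\left(\sqrt{q\log(2N)}+\log(2N)\right)$$
*such that $|\Phi(x)-\Phi(y)|\ge\|x-y\|$ for all $x\in Y$ and $y\in V$.*

Up to constants, $N=1$ is John's bound $\sqrt q$, and $q=1$ gives Bourgain's bound $\log N$.

**Idea of the proof.** We describe a point using coordinates on the subspaces near it. John's theorem supplies linear coordinates, but these turn a distance $r$ from the subspace into an error $r\sqrt q$. Using only subspaces close enough to absorb this error leads to the bound $\sqrt q\log N$. The next lemma supplies nonlinear coordinates that tolerate more distant subspaces, at a controlled cost.

**Lemma 2.** *Let $E\subseteq V$ have dimension at most $q$, and let $r,s>0$. There is a map $F$ from $V$ to a Hilbert space with Lipschitz constant at most $\sqrt{q+r^2/s^2}$ such that*
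$$|F(x)-F(y)|\ge\|x-y\|-10(r+sq)$$
*whenever $x$ and $y$ are within distance $r$ of $E$.*

We choose $r$ and $s$ according to how fast the number of nearby subspaces grows with the scale. The logarithmic growth rates sum to at most $\log N$, which bounds the total cost.

### 3.3 Linear canonicalization

Let $r_{\mathcal R}$ be the function that assigns to each history the reward emitted on its last step. A *linear $L_p$ comparison* has the form
$$d(\mathcal R_1,\mathcal R_2)=\left\|\frac{Tr_{\mathcal R_1}}{\nu(\mathcal R_1)}-\frac{Tr_{\mathcal R_2}}{\nu(\mathcal R_2)}\right\|_{L_p},$$
where $T$ is any linear map into a real $L_p$ space and $\nu$ is any positive function. This covers STARM under every reference policy. It also covers every STARC construction on histories that ends with a weighted $L_p$ distance.

**Theorem 3.** *Consider the environment with two states, labeled $0$ and $1$, in which the action selects the next state. For every discount, every $1\le p<\infty$ and every $K\ge5$, each linear $L_p$ comparison has distortion at least*
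$$\frac1{48}\left(\frac43\right)^{\lfloor (K-1)/4\rfloor/(2p)}$$
*on machines with at most $K$ states.*

Here $T$ and $\nu$ may be tuned to $K$. In the same environment, $d_\star$ has distortion $O(K\log K)$.

## 4 COMPUTATION IN DETERMINISTIC ENVIRONMENTS

The construction of $d_\star$ ranges over all transition functions. With deterministic dynamics, we can instead read a short signature off each machine. We assume one initial state here and remove this assumption in Appendix C.

**Residual tasks.** A task is now a function $x(\omega)$ of infinite action sequences, modulo constants, and $\|x\|=\sup x-\inf x$. Its *residual* after a finite action word $h$ is $x_h(\omega)=\gamma^{-|h|}x(h\omega)$, again modulo constants. Order words by length and then lexicographically. For $h'\prec h$, define
$$D_x(h,h')=\gamma^{|h|}\|x_h-x_{h'}\|,\qquad g_x(h)=\min\Big\{1,\ \min_{h'\prec h}D_x(h,h')\Big\},$$
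with $g_x=1$ on the empty word. The weight $g_x(h)$ measures how much the task remaining after $h$ differs from all earlier ones.

**Signatures.** Fix an action $a_0$, and let $\omega_0$ repeat it forever. We use two kinds of coordinates.

| Index | Value | Weight |
|---|---|---|
| $(h,a)$ | $x(ha\omega_0)-x(h\omega_0)$ | $g_x(h)$ |
| $(h,a,h')$ with $h'\prec ha$ | $D_x(ha,h')$ | $\min\{g_x(h),g_x(h')\}$ |

The *signature* of $\mathcal R$ lists the coordinates of $x_{\mathcal R}$ that have positive weight. We embed it as the direct sum of the vectors $\Psi(\text{value},\text{weight})$, where $\Psi$ is the explicit map of Lemma 3 in Appendix B.2. Let $d_{\rm sig}$ be the resulting Euclidean distance.

**Theorem 4.** *For machines with at most $K$ states and $n=|S|K$,*
$$\frac{\mathrm{Reg}}{64\,n\left(n+\frac1{1-\gamma}\right)}\ \le\ d_{\rm sig}\ \le\ 64\,n\sqrt{|A|}\ \mathrm{Reg}.$$
*A signature has at most $2n^2|A|$ entries and, for rational inputs, is computable exactly in polynomial time. From two signatures alone, $d_{\rm sig}$ is computable in time polynomial in their size and the number of requested digits.*

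Signatures are therefore complete and stable invariants of tasks. Comparing them requires no synchronized product and no further access to the environment.

## 5 DISCUSSION AND LIMITATIONS

A Euclidean representation of RM tasks can track regret within a factor proportional to the number of bits in the transition table, and in general no better. The exponential loss of existing Euclidean comparisons comes from their linearity.

The optimal embedding is infinite-dimensional, has large absolute constants, and is not known to be efficiently computable. Our efficient embedding has a weaker guarantee and needs deterministic dynamics. The environment in Theorem 1(b) grows with $K$, so the optimal rate in one fixed finite environment may be smaller. Finally, when only one pairwise comparison is needed, the linear programs of Anonymous (2027) compute regret exactly. Our results concern representations that are fixed for all tasks in advance.

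## REFERENCES

I. Abraham, Y. Bartal, and O. Neiman. Advances in metric embedding theory. *Advances in Mathematics*, 2011.

D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 1987.

Anonymous. Comparing non-Markovian tasks represented by reward machines. Under review at ICLR, 2027.

A. Backurs, S. Mahabadi, K. Makarychev, and Y. Makarychev. Two-sided Kirszbraun theorem. *SoCG*, 2021.

K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *Geometric and Functional Analysis*, 1992.

J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel Journal of Mathematics*, 1985.

G. Călinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *SODA*, 2001.

D. Chakarov, S. Mahabadi, Y. Makarychev, and A. Vakilian. Bourgain's theorem for a union of Euclidean metric spaces. arXiv:2611.08546, 2026.

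A. Gleave, M. Dennis, S. Legg, S. Russell, and J. Leike. Quantifying differences in reward functions. *ICLR*, 2021.

F. John. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.

R. Krauthgamer, J. R. Lee, M. Mendel, and A. Naor. Measured descent: A new embedding method for finite metrics. *Geometric and Functional Analysis*, 2005.

J. R. Lee, M. Mendel, and A. Naor. Metric structures in $L_1$: Dimension, snowflakes, and average distortion. *European Journal of Combinatorics*, 2005.

N. Linial, E. London, and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 1995.

K. Makarychev and Y. Makarychev. A union of Euclidean metric spaces is Euclidean. *Discrete Analysis*, 2016.

Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 2005.

J. Skalse, L. Farnik, S. R. Motwani, E. Jenner, A. Gleave, and A. Abate. STARC: A general framework for quantifying differences between reward functions. *ICLR*, 2024.

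R. Toro Icarte, T. Klassen, R. Valenzano, and S. McIlraith. Using reward machines for high-level task specification and decomposition in reinforcement learning. *ICML*, 2018.

B. Yalcinkaya, N. Lauffer, M. Vazquez-Chanlatte, and S. A. Seshia. Provably correct automata embeddings for optimal automata-conditioned reinforcement learning. arXiv:2503.05042, 2025.

## A RELATED WORK

**Reward comparison.** Skalse et al. (2024) introduced two-sided regret guarantees and identified the range as a norm. Anonymous (2027) obtained such guarantees for RMs of bounded size and showed exponential deterioration for a particular reference policy. Theorem 3 extends that deterioration to every linear $L_p$ comparison.

**Automata.** Yalcinkaya et al. (2025) learn Euclidean embeddings of automata, with a guarantee that inequivalent automata receive distinct vectors. Our signatures give a quantitative version of the description of an automaton by access words and residuals, as used by Angluin (1987).

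**Unions of metric spaces.** Makarychev & Makarychev (2016) embedded unions of two Euclidean spaces. The closest result to ours is Theorem 2.7 of Chakarov et al. (2026). It gives distortion $O(D\log(N+1))$ for a union of $N$ sets, if each set has a 1-Lipschitz Hilbert-valued map on the union that contracts distances from that set by at most $D$. John's theorem supplies $D=O(\sqrt q)$ for subspaces. Combined with Section 3.2, their result already gives $O((mK)^{3/2}\log K)$ for each fixed $K$. Theorem 2 is what yields the optimal rate.

**Techniques.** Lemma 3 is a form of a result of Backurs et al. (2021). Chakarov et al. also use it to join local coordinates, and our map $\Phi_0$ is close to their construction. Random orders come from Călinescu et al. (2001). Charging scales to local growth comes from Krauthgamer et al. (2005) and Abraham et al. (2011). Lemma 2 was suggested by the extension method of Ball (1992) and uses log-sum-exp smoothing (Nesterov, 2005). Testing linear maps on point masses and characters, as in Theorem 3, appears in Lee et al. (2005).

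## B ADDITIONAL THEORY

### B.1 Proof of Lemma 1

Write $x_i=x_{\mathcal R_i}$ and $\varepsilon=\mathrm{Reg}$. If both tasks are zero, then $\varepsilon=\|x_1-x_2\|=0$. If exactly one is zero, both quantities equal one. Otherwise, let
$$Z=\{(x_1(\pi)-x_1(\pi'),\ x_2(\pi)-x_2(\pi')):\pi,\pi'\in\Pi\}\subseteq[-1,1]^2.$$
The attainable return pairs form a linear image of the occupancy polytope of the synchronized product (Anonymous, 2027, Appendix B.7). Hence $Z$ is compact, convex and symmetric.

By definition, $\|x_1-x_2\|=\max_{(\alpha,\beta)\in Z}(\alpha-\beta)$. Also, $\varepsilon$ is the least number such that, on $Z$, $\beta\le0$ implies $\alpha\le\varepsilon$ and $\alpha\le0$ implies $\beta\le\varepsilon$. This gives $\varepsilon\le\|x_1-x_2\|$.

It remains to show $\alpha-\beta\le2\varepsilon$ on $Z$. If $\beta\ge0$, choose $(\alpha',1)\in Z$. Convexity and symmetry give $((\alpha-\beta\alpha')/(1+\beta),0)\in Z$, so
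$$\alpha-\beta\le\alpha-\beta\alpha'\le(1+\beta)\varepsilon\le2\varepsilon.$$
If $\alpha\le0$, apply the same argument to $(-\alpha,-\beta)$ with the coordinates exchanged. If $\alpha>0>\beta$, then $\alpha\le\varepsilon$ and $-\beta\le\varepsilon$. ∎

### B.2 Standard tools

**John coordinates.** John's theorem provides, on a normed space $E$ of dimension at most $q$, finitely many norm-one functionals $\varphi_j$ and weights $c_j>0$ such that $\sum_jc_j\le q$ and $\sum_jc_j\varphi_j(e)^2\ge\|e\|^2$. Extend the functionals to $V$ by Hahn–Banach and put $Qx=(\sqrt{c_j}\varphi_j(x))_j$. Then
$$|Qx|\le\sqrt q\,\|x\|\quad(x\in V),\qquad|Qe|\ge\|e\|\quad(e\in E).\tag{1}$$

**Gaussian features.** The Gaussian kernel is positive definite on every Hilbert space. So there is a map $G$ into the unit sphere of a Hilbert space with $\langle G(z),G(z')\rangle=e^{-|z-z'|^2/2}$. It satisfies
$$\tfrac12\min\{|z-z'|,1\}\le|G(z)-G(z')|\le|z-z'|.\tag{2}$$
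For unit vectors $u,u'$ and $\beta,\beta'\ge0$, we also have
$$|\beta u-\beta'u'|\ge\tfrac\beta2|u-u'|,\tag{3}$$
because $\beta|u-u'|\le|\beta u-\beta'u'|+|\beta-\beta'|\le2|\beta u-\beta'u'|$.

**Lemma 3** (cf. Backurs et al., 2021). *For $k\in\mathbb Z$, let $\beta_k(t)$ be the distance from $t$ to $\mathbb R\setminus(2^{k-1},2^{k+2})$. For $z$ in a Hilbert space and $t\ge0$, set*
$$\Psi(z,t)=\bigoplus_k\beta_k(t)\,G(z/2^k).$$
*Then $\Psi(z,0)=0$ and*
$$\tfrac18\min\{|z-z'|,t\}\le|\Psi(z,t)-\Psi(z',t')|\le4\left(|z-z'|+|t-t'|\right).$$

*Proof.* Each $\beta_k$ is 1-Lipschitz and at most $2^{k+1}$, and at most three are nonzero at any $t$. Changing $z$ therefore costs at most $\sqrt{12}\,|z-z'|$, and changing $t$ costs at most $\sqrt6\,|t-t'|$. If $2^k\le t<2^{k+1}$, then $\beta_k(t)\ge t/2$. Applying (3) and (2) to component $k$ gives the lower bound. ∎

### B.3 Proof of Lemma 2

If $E=\{0\}$, take $F=0$. Otherwise, choose a $\frac12$-net of the unit sphere of $E$ with at most $5^q$ points. Norming functionals for these points form a set $\mathcal N$ of norm-one functionals on $V$ with $\max_{\varphi\in\mathcal N}\varphi(e)\ge\|e\|/2$ on $E$. With $Q$ from (1), define
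$$W(v)=\tfrac12|Qv|^2+r^2\log\sum_{\varphi\in\mathcal N}e^{\varphi(v)/s}.$$
The second derivative of the last term in direction $u$ is $r^2/s^2$ times the variance of $\varphi(u)$ under a distribution on $\mathcal N$. Hence
$$|Qu|^2\le D^2W(v)[u,u]\le(q+r^2/s^2)\|u\|^2.\tag{4}$$
The function $e\mapsto W(x-e)$ is thus strongly convex on $E$. Let $e(x)$ be its minimizer, and put $v(x)=x-e(x)$ and $F(x)=Qe(x)$.

*Lipschitz bound.* Put $u=v(x)-v(y)$ and $e^*=e(x)-e(y)$, so that $x-y=u+e^*$. The symmetric bilinear form $B=\int_0^1D^2W(v(y)+tu)\,dt$ satisfies (4). The derivatives of $W$ at $v(x)$ and $v(y)$ both vanish on $E$, so $B[u,e^*]=0$. Therefore
$$|Qe^*|^2\le B[e^*,e^*]\le B[x-y,x-y]\le(q+r^2/s^2)\|x-y\|^2.$$

*Accuracy.* Suppose $\|x-e_0\|\le r$ with $e_0\in E$. By minimality,
$$\frac{r^2}s\max_\varphi\varphi(v(x))\le W(v(x))\le W(x-e_0)\le\frac{qr^2}2+r^2\Big(\frac rs+q\log5\Big).$$
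So $\max_\varphi\varphi(v(x))\le r+2.5sq$. Since $e_0-e(x)=v(x)-(x-e_0)$ lies in $E$, its norm is at most $2(2r+2.5sq)$. Hence $\|v(x)\|\le5(r+sq)$. The same holds for $y$, and (1) gives
$$|F(x)-F(y)|\ge\|e(x)-e(y)\|\ge\|x-y\|-10(r+sq).\qquad∎$$

### B.4 Proof of Theorem 2

Write $d_i(x)=\operatorname{dist}(x,E_i)$. We construct a map $\Phi_0$ for scales at which the number of nearby subspaces grows slowly, and a map $\Phi_1$ for the remaining scales.

**Step 1: the map $\Phi_0$.** Take $Q_i$ from (1) for $E_i$, and put $\widehat Q_i(x)=(Q_ix,\sqrt q\,d_i(x))$. For an ordering $\sigma$ of $\{1,\dots,N\}$, let
$$g_{\sigma,i}(x)=\Big(\min_{j\text{ before }i}d_j(x)-d_i(x)\Big)_+,\qquad
\Phi_0(x)=\frac1{\sqrt{N!}}\bigoplus_{\sigma,i}\Psi\big(\widehat Q_i(x),\sqrt q\,g_{\sigma,i}(x)\big).$$
For the first index of $\sigma$, we read $g_{\sigma,i}=\infty$ and $\Psi(z,\infty)=z$.

By Lemma 3, each summand is $14\sqrt q$-Lipschitz. It vanishes at $x$ unless $E_i$ is strictly closer to $x$ than all its predecessors. In a uniformly random order, this happens at position $j$ with probability at most $1/j$. On average, at most $2(1+\log N)$ summands are therefore nonzero at $x$ or at $y$, so
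$$\operatorname{Lip}(\Phi_0)\le14\sqrt{2q(1+\log N)}.\tag{5}$$

**Step 2: measuring growth.** The functions $a_i=d_i-\min_jd_j$ are nonnegative and 2-Lipschitz, and they equal $d_i$ on $Y$. For $k\in\mathbb Z$, put
$$Z_k(x)=\sum_ie^{-a_i(x)/2^k},\qquad p_{k,i}(x)=\frac{e^{-a_i(x)/2^k}}{Z_k(x)},\qquad\Delta_k(x)=\log\frac{Z_{k+1}(x)}{Z_k(x)}.$$
The function $\Delta_k$ is $3\cdot2^{-k}$-Lipschitz. Since $1\le Z_k\le Z_{k+1}\le N$,
$$\Delta_k(x)\ge0,\qquad\sum_k\Delta_k(x)\le\log N.\tag{6}$$
We have $\sum_ip_{k,i}e^{a_i/2^{k+1}}=e^{\Delta_k}$. Markov's inequality then gives
$$\sum_{i:\,a_i(x)\le2^kb}p_{k,i}(x)\ge\tfrac12\qquad\text{whenever }b\ge b_k(x):=2\Delta_k(x)+2.\tag{7}$$
As a function of the vector $a$, the derivative of $(\sqrt{p_{k,i}})_i$ in direction $\dot a$ has norm $2^{-k-1}\sqrt{\operatorname{Var}_{p_k}(\dot a)}\le2^{-k-1}\|\dot a\|_\infty$. So $x\mapsto(\sqrt{p_{k,i}(x)})_i$ is $2^{-k}$-Lipschitz.

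**Step 3: one scale.** Let $w(b)=\sqrt{qb}+b$. Fix $\tau=2^k$ and $b\ge1$. Let $F_i$ be the map of Lemma 2 for $E_i$, with $r=2\tau b$ and $s=2\tau\sqrt{b/q}$. Its Lipschitz constant is at most $\sqrt{q+qb}\le\sqrt2\,w(b)$, and its additive error is $20\tau w(b)$. Define the unit vectors
$$\Theta_i(x)=G\Big(\frac{F_i(x)}{\tau w(b)},\frac{d_i(x)}\tau\Big),\qquad\Xi_{k,b}(x)=\bigoplus_i\sqrt{p_{k,i}(x)}\,\Theta_i(x).$$
Each $\Theta_i$ is $(2/\tau)$-Lipschitz, so $\Xi_{k,b}$ is $(3/\tau)$-Lipschitz. We claim that
$$x\in Y,\quad b\ge b_k(x),\quad\|x-y\|\ge21\tau w(b)\quad\Longrightarrow\quad|\Xi_{k,b}(x)-\Xi_{k,b}(y)|\ge\tfrac12.\tag{8}$$

Consider $i$ with $d_i(x)\le\tau b$. If $d_i(y)>2\tau b$, the second arguments of $G$ differ by at least one. Otherwise, Lemma 2 shows that the first arguments do. In both cases $\langle\Theta_i(x),\Theta_i(y)\rangle^2\le1/e$. Cauchy–Schwarz and (7) now give
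$$\langle\Xi_{k,b}(x),\Xi_{k,b}(y)\rangle\le\Big(\sum_ip_{k,i}(x)\langle\Theta_i(x),\Theta_i(y)\rangle^2\Big)^{1/2}\le\Big(\frac12+\frac1{2e}\Big)^{1/2}<\frac78,$$
which proves (8).

**Step 4: the map $\Phi_1$.** With $b$ ranging over $128,256,512,\dots$, set
$$\chi_{k,b}(x)=\min\{1,(\Delta_{k+1}(x)-b/64)_+\},\qquad\Phi_1(x)=\bigoplus_{k,b}2^kw(b)\,\chi_{k,b}(x)\,\Xi_{k,b}(x).$$
Summand $(k,b)$ is $5w(b)$-Lipschitz and vanishes at $x$ unless $b<64\Delta_{k+1}(x)$. By (6), only finitely many summands are nonzero at each point. Summing the geometric series in $b$ gives
$$\sum_k\ \sum_{b<64\Delta_{k+1}(x)}w(b)^2\le C\sum_k\big(q\Delta_k(x)+\Delta_k(x)^2\big)\le C\big(q\log N+\log^2N\big).$$
Applying this at both $x$ and $y$ yields
$$\operatorname{Lip}(\Phi_1)\le C\big(\sqrt{q\log N}+\log N\big).\tag{9}$$

**Step 5: the lower bound.** Fix $x\in Y$ and $y\ne x$, and let $\rho=\|x-y\|/100$. The function $w$ is increasing, with $w(2b)\le2w(b)$ and $w(16b)\ge4w(b)$.

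Since $2\le b_k(x)\le2\log N+2$, there is a largest integer $k$ with $2^kw(b_k(x))\le\rho/2$. Put $\tau=2^k$, and let $b$ be the largest power of two with $\tau w(b)\le\rho$. The power of two in $[b_k(x),2b_k(x))$ satisfies this inequality, so
$$b\ge b_k(x),\qquad\rho/2<\tau w(b)\le\rho.\tag{10}$$
Maximality of $k$ gives $w(b)\le\rho/\tau<4w(b_{k+1}(x))\le w(16b_{k+1}(x))$. Therefore
$$b<32\Delta_{k+1}(x)+32.\tag{11}$$

*Case $b\ge128$.* By (11), $\chi_{k,b}(x)=1$. Then (3), (8) and (10) give $|\Phi_1(x)-\Phi_1(y)|\ge\rho/8$.

*Case $b\le64$.* Here $w(b)\le72\sqrt q$, so (10) gives
$$\sqrt q\,\tau\ge\rho/144,\qquad\sqrt q\,\tau b\le\sqrt b\,\tau w(b)\le8\rho.$$
Let $M(t)=\#\{i:d_i(x)\le t\}$. By (7), $M(\tau b)\ge Z_k(x)/2$. By the definition of $Z_k$, $M(2\tau b)\le e^{2b}Z_k(x)$. The ratio of these counts is at most $e^{3b}$. Dividing $[\tau b,2\tau b]$ into $3b$ equal steps, we find $t\le2\tau b$ with $M(t+\tau/3)\le e\,M(t)$.

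Given $\sigma$, let $i$ be its first index with $d_i(x)\le t+\tau/3$. For at least a fraction $1/e$ of the orderings, $d_i(x)\le t$. For these orderings,
$$\sqrt q\,g_{\sigma,i}(x)\ge\sqrt q\,\tau/3\ge\rho/432,\qquad\sqrt q\,d_i(x)\le16\rho.$$
Moreover, $|\widehat Q_i(x)-\widehat Q_i(y)|\ge\rho$. This is immediate if $\sqrt q\,d_i(y)\ge17\rho$. Otherwise, applying (1) to nearest points in $E_i$ gives
$$|Q_i(x-y)|\ge\|x-y\|-2\sqrt q\,(d_i(x)+d_i(y))\ge100\rho-66\rho.$$
Lemma 3 now yields $|\Phi_0(x)-\Phi_0(y)|\ge\rho/(3456\sqrt e)$.

In both cases, an absolute multiple of $\Phi_0\oplus\Phi_1$ does not contract the pair $x,y$. Its Lipschitz constant is bounded by (5) and (9). ∎

### B.5 Proof of Theorem 1

**Upper bound.** For $j\ge1$, let $Y_j$ be the set of returns, modulo constants, of machines with at most $2^j$ states. After padding with unreachable states, $Y_j$ is a union of $2^{jm2^j}$ subspaces of dimension at most $m2^j$. It contains the normalized tasks of these machines, and $Y_j\subseteq Y_{j+1}$.

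Theorem 2 gives maps $\Phi^{(j)}$ with Lipschitz constants at most $\Lambda_j=Cmj2^j$, where we take $C\ge1$. On $\bigcup_jY_j$, define
$$\Phi_\star(x)=\Phi^{(1)}(x)\oplus\bigoplus_{j\ge2}\Psi\big(\Phi^{(j)}(x),\ \Lambda_j\operatorname{dist}(x,Y_{j-1})\big).$$
Summand $j$ is $8\Lambda_j$-Lipschitz and vanishes on $Y_J$ when $j>J$. Hence $\Phi_\star$ is $O(\Lambda_J)$-Lipschitz on $Y_J$.

Now let $\rho=\|x-y\|>0$, and let $j$ be the least index with $\Lambda_j\operatorname{dist}(x,Y_j)\le\rho/4$. If $x'\in Y_j$ is nearest to $x$, then
$$|\Phi^{(j)}(x)-\Phi^{(j)}(y)|\ge\|x'-y\|-\Lambda_j\|x-x'\|\ge\rho/2.$$
If $j\ge2$, minimality gives $\Lambda_j\operatorname{dist}(x,Y_{j-1})>\rho/4$, and Lemma 3 applies. In every case, $|\Phi_\star(x)-\Phi_\star(y)|\ge\rho/32$.

Set $d_\star(\mathcal R_1,\mathcal R_2)=32|\Phi_\star(x_{\mathcal R_1})-\Phi_\star(x_{\mathcal R_2})|$. Part (a) follows from Lemma 1 with $J=\max\{1,\lceil\log_2K\rceil\}$.

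**Lower bound.** Let $n=\lfloor(K-1)/2\rfloor$. Write $\Sigma=\{a\}\cup\Sigma'$ with $|\Sigma'|=m-1$, and let $\mathcal F$ be the set of functions $\mathbb Z_n\times\Sigma'\to\mathbb Z_n$. We show that any metric $\varrho$ on $\mathcal F$ with values in $[0,1]$ is realized by regret, up to a factor of two.

*Machines.* For $f\in\mathcal F$, the machine $\mathcal R_f$ has states $u_i,v_i$ for $i\in\mathbb Z_n$ and an absorbing dead state. It starts in $u_0$. The label $a$ sends $u_i$ to $u_{i+1}$ and $v_i$ to $v_{i+1}$. A label $b\in\Sigma'$ sends $u_i$ to $v_{f(i,b)}$, sends $v_0$ to $u_0$ with reward one, and sends every other $v_i$ to the dead state. All other rewards are zero.

*Test words.* Represent $\mathbb Z_n$ by $\{0,\dots,n-1\}$ and fix $b_1\in\Sigma'$. For $g\in\mathcal F$, let $w_g$ be the concatenation of the words $a^i\,b\,a^{n-g(i,b)}\,b$ over all $(i,b)$, followed by $b_1a^{n-g(0,b_1)}$. Block $(i,b)$ takes $\mathcal R_f$ from $u_0$ back to $u_0$ if $f(i,b)=g(i,b)$, and to the dead state otherwise. After reading $w_g$, the machine $\mathcal R_f$ is therefore in $v_0$ if $f=g$, and is dead if $f\ne g$.

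*Environment.* The actions are $\mathcal F\cup\{\bot,\top\}$. Put $\theta(\bot,g)=0$, $\theta(\top,g)=1$ and $\theta(h,g)=\varrho(h,g)$ for $h\in\mathcal F$. After the first action $\alpha$, the environment draws $g$ uniformly, stores $(\alpha,g)$ in its state, and emits $w_g$. It then emits $b_1$ with probability $\theta(\alpha,g)$ and $a$ otherwise. From then on it emits $a$. Actions after the first have no effect.

The rewards collected during $w_g$ do not depend on $\alpha$, so
$$J_{\mathcal R_f}(\pi)=\text{const}_f+|\mathcal F|^{-1}\gamma^{|w_f|}\,\mathbb E_{\alpha\sim\pi}\theta(\alpha,f).$$
The normalized task is thus $\pi\mapsto\mathbb E_{\alpha\sim\pi}\theta(\alpha,f)$. By the triangle inequality, $\theta(\cdot,f)-\theta(\cdot,g)$ has maximum $\varrho(f,g)$ and minimum $-\varrho(f,g)$. Lemma 1 gives
$$\varrho(f,g)\le\mathrm{Reg}(\mathcal R_f,\mathcal R_g)\le2\varrho(f,g).$$

For every $N\ge2$, some $N$-point metric requires distortion at least $c\log N$ in Hilbert space (Linial et al., 1995). Take a rescaled copy of it as $\varrho$. Since $\log|\mathcal F|=(m-1)n\log n$ and $n\ge2$, part (b) follows. ∎

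### B.6 Proof of Theorem 3

Rescale $d$ so that $\mathrm{Reg}\le d\le D\,\mathrm{Reg}$, and let $n=\lfloor(K-1)/4\rfloor$. Identify $f:\{0,1\}^n\to\mathbb R$ with the reward that pays $\gamma^{1-n}f(\ell_1,\dots,\ell_n)$ at step $n$ and zero at all other steps. This identification is linear, and the return has norm $\max f-\min f$.

**A scalar inequality.** Let $\xi$ be a uniformly random cube root of unity. For $\alpha,\beta\in\mathbb C$,
$$\mathbb E|\alpha+\xi\beta|^p\ge3^{-1/2}(|\alpha|^p+|\beta|^p).\tag{12}$$
To see this, let $\sigma^2=|\alpha|^2+|\beta|^2$. Since $\mathbb E\xi=\mathbb E\xi^2=0$, the second moment of $|\alpha+\xi\beta|$ is $\sigma^2$ and the fourth is at most $\frac32\sigma^4$. For $p\ge2$, the left side of (12) is at least $\sigma^p\ge|\alpha|^p+|\beta|^p$. For $p<2$, Hölder's inequality bounds it below by
$$(3/2)^{p/2-1}\sigma^p\ge3^{p/2-1}(|\alpha|^p+|\beta|^p).$$

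**Two tasks of very different lengths.** Let $\chi(w)=\prod_i\xi_i^{w_i}$ with independent copies $\xi_i$ of $\xi$. Apply (12) pointwise $n$ times and integrate:
$$\mathbb E\Big\|\sum_w\chi(w)\,T\mathbf 1_w\Big\|_p^p\ge3^{-n/2}\sum_w\|T\mathbf 1_w\|_p^p.$$
Let $f=\mathbf 1_{w^*}$ minimize $\|T\mathbf 1_w\|_p$. For some outcome of $\chi$, its real or imaginary part $g$ satisfies
$$|g|\le1,\qquad\|Tg\|_p\ge\tfrac12(4/3)^{n/(2p)}\|Tf\|_p.$$

Every $f+tg$ is computed by a machine with $4n+1\le K$ states. At each position, one state records that the input still agrees with $w^*$, and three record the partial product of $\chi$ otherwise. One further state is absorbing.

A nonconstant task has regret one against the zero machine, so its normalized image has $L_p$ norm at least one. In particular, $Tf\ne0$. Put
$$t=2\|Tf\|_p/\|Tg\|_p\le4(3/4)^{n/(2p)}.$$
It suffices to prove $D\ge1/(12t)$. Since $D\ge1$, we may assume $t<1/2$.

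**Close tasks with distant images.** Both $f\pm tg$ are nonconstant, so their normalized images $y_\pm$ have norm at least one. Let $\varphi$ be a norm-one functional with $\varphi(Tg)=\|Tg\|_p$. Then
$$\pm\varphi(T(f\pm tg))\ge\|Tf\|_p\ge\tfrac13\|T(f\pm tg)\|_p.$$
Hence $\pm\varphi(y_\pm)\ge1/3$, and the two machines have distance at least $2/3$.

Their returns $J_\pm$ satisfy $\|J_+-J_-\|\le4t$ and $\max_\pm\|J_\pm\|\ge1$. By Lemma 1, their regret is at most
$$\left\|\frac{J_+}{\|J_+\|}-\frac{J_-}{\|J_-\|}\right\|\le\frac{2\|J_+-J_-\|}{\max_\pm\|J_\pm\|}\le8t.$$
Thus $2/3\le8tD$. ∎

## C STRUCTURAL RESULTS: PROOF OF THEOREM 4

Let $x,y$ be the two normalized tasks and let $z=x-y$. Taking residuals is linear, with $(x_h)_a=x_{ha}$ and $\|x_h\|\le\gamma^{-|h|}\|x\|$.

**Sparsity.** The residual $x_h$ depends only on the environment state and RM state reached by $h$, so there are at most $n$ residuals. The set $B_x=\{h:g_x(h)>0\}$ consists of the first word reaching each residual. It is prefix-closed, because $h'\prec h$ and $x_h=x_{h'}$ imply $h'a\prec ha$ and $x_{ha}=x_{h'a}$. Hence $B_x$ has at most $n$ words, each of length less than $n$. The signature has at most $n|A|+n^2|A|\le2n^2|A|$ entries.

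**Upper bound.** We have $|D_x-D_y|\le D_z\le2\|z\|$, so all values and weights are 2-Lipschitz in the task. By Lemma 3, each embedded coordinate is 16-Lipschitz. At most $4n^2|A|$ coordinates are nonzero at $x$ or at $y$. By Lemma 1,
$$d_{\rm sig}\le32n\sqrt{|A|}\,\|z\|\le64n\sqrt{|A|}\,\mathrm{Reg}.$$

**Lower bound.** Fix $\eta>8d_{\rm sig}$. We prove
$$\|z\|\le8n\Big(n+\frac1{1-\gamma}\Big)\eta.\tag{13}$$
Since $\|z\|\le2$, we may assume $\eta<1$. By Lemma 3, if a coordinate has weight greater than $\eta$ at $x$, then its values at $x$ and $y$ differ by less than $\eta$.

*A common approximate automaton.* Let $B=\{h:g_x(h)>\eta\}\subseteq B_x$. This set contains the empty word. We define a transition map $\kappa:B\times A\to B$. If $ha\in B$, put $\kappa(h,a)=ha$.

Otherwise, start from $v=ha$. While $v\notin B$, replace it by an earlier word $v'\in B_x$ with $D_x(v,v')\le\eta$. Such a word exists because $g_x(v)\le\eta<1$. After at most $n$ replacements we reach a word in $B$, which we call $\kappa(h,a)$.

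Lengths do not increase along this chain, so $D_x(ha,\kappa(h,a))\le n\eta$. The coordinate $(h,a,\kappa(h,a))$ has weight greater than $\eta$, so $D_y(ha,\kappa(h,a))\le(n+1)\eta$. In both cases of the definition, therefore,
$$\gamma^{|h|+1}\|z_{ha}-z_{\kappa(h,a)}\|\le(2n+1)\eta.\tag{14}$$

*Telescoping.* Represent every residual by the function that vanishes at $\omega_0$. Such a function is bounded pointwise by its range norm, and
$$z_h(a\omega)=\gamma^{-|h|}\big(z(ha\omega_0)-z(h\omega_0)\big)+\gamma z_{ha}(\omega).$$
For $h\in B$, the coordinate $(h,a)$ bounds the bracket by $\eta$ in absolute value. With (14),
$$|z_h(a\omega)-\gamma z_{\kappa(h,a)}(\omega)|\le\gamma^{-|h|}(2n+2)\eta.$$
Given $\omega=a_1a_2\cdots$, let $h_0$ be empty and $h_t=\kappa(h_{t-1},a_t)$. Then $|h_t|\le\min\{t,n\}$. Iterate the last inequality. The remainder tends to zero because $B$ is finite, and we obtain
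$$|z_{h_0}(\omega)|\le(2n+2)\eta\sum_{t\ge0}\gamma^{t-|h_t|}\le4n\Big(n+\frac1{1-\gamma}\Big)\eta.$$
This proves (13). Letting $\eta$ decrease to $8d_{\rm sig}$ and applying Lemma 1 gives the lower bound.

**Computation.** The normalization $\|J_{\mathcal R}\|$ is the difference between a maximal and a minimal discounted value on the product of the environment and the machine. Each residual distance is such a difference on pairs of product states driven by the same actions. These values are solutions of rational linear programs of polynomial size.

Merge product states at residual distance zero. Breadth-first search in action order then produces $B_x$, and the minimum defining $g_x$ can be restricted to $B_x$. Values along $\omega_0$ solve a linear system. This gives the signature. Finally,
$$\langle\Psi(v,t),\Psi(v',t')\rangle=\sum_k\beta_k(t)\beta_k(t')\exp\!\big(-|v-v'|^2/2^{2k+1}\big)$$
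has at most three nonzero terms, so $d_{\rm sig}$ can be evaluated from the signatures to any precision in polynomial time. ∎

**Random initial states.** Let $x^s$ be the return from initial state $s$, multiplied by $\mu_0(s)$ and by the task's normalization factor. A policy can be chosen separately for each initial state, so $\|x-y\|=\sum_s\|x^s-y^s\|$. The proof above uses only that each task has norm at most one and at most $n$ residuals, so it applies to every pair $x^s,y^s$. Concatenating the signatures preserves the upper bound, weakens the lower bound by at most $\sqrt{|S|}$, and multiplies the signature size by at most $|S|$.
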